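\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Without Hessian Regularity, Deterministic Multi-Objective Bi-Level
Optimization Is as Hard as Derivative-Free Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns Multi-Objective Bi-Level Optimization (MOBLO) with smooth, Lipschitz upper-level objectives and a strongly convex lower-level objective that has a Lipschitz gradient. As in the analysis of the first-order method FORUM, nothing is assumed about the continuity of the Hessian. We prove that in this class derivatives give deterministic algorithms no worst-case advantage. Every deterministic algorithm, even one that receives derivatives of all orders, can be simulated query for query from the values of the $m$ hyper-objectives. The simulation realizes arbitrary $1$-Lipschitz hyper-objectives, up to additive constants. It uses a lower level of constant condition number and known linear upper-level objectives of slope $\mathcal{O}(\sqrt m)$. Its core is an online $C^{1,1}$ extension theorem with dimension-free constants. With $n\ge2$ upper-level variables, it follows that the deterministic complexity of Pareto stationarity in Goldstein's sense is $(1/\eps)^{\Theta(n)}$, for a fixed radius $\delta\le1$ and a small tolerance $\eps$. For smooth hyper-objectives and $n\gtrsim\eps^{-2}\log(1/\eps)$, ordinary Pareto stationarity costs $\widetilde\Theta(n\eps^{-2})$. In contrast, a value-function method with random probes needs $\widetilde{\mathcal{O}}(\delta^{-1}\eps^{-3})$ first-order queries, with logarithmic dependence on $n$ and $m$.
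\end{abstract}

\section{Introduction}\label{sec:intro}

The Multi-Objective Bi-Level Optimization (MOBLO) problem is
\begin{equation}\label{eq:moblo}
\min_{\alpha\in\R^n,\ \omega\in\R^p}\ \big(F_1(\alpha,\omega),\dots,F_m(\alpha,\omega)\big)^\top
\quad\mathrm{s.t.}\quad \omega=\omega^*(\alpha):=\argmin_{\omega'}f(\alpha,\omega').
\end{equation}
Here the $F_i$ are the Upper-Level (UL) objectives, and $f$ is the Lower-Level (LL) objective, which is strongly convex in $\omega$. The quantities to be reduced are the \emph{hyper-objectives} $\Phi_i(\alpha)=F_i(\alpha,\omega^*(\alpha))$.

A derivative-free method solves the LL subproblem, reads off $\Phi(\alpha)$, and searches over $\alpha$. Its cost grows with $n$, which in data hyper-cleaning is the number of training samples. Gradient-based methods are meant to avoid this cost. MOML \cite{moml} and MoCo \cite{moco} differentiate through the LL iterations. FORUM, proposed by Ye et al.\ \cite{forum}, replaces the LL subproblem by the constraint $q(\alpha,\omega):=f(\alpha,\omega)-\min_{\omega'}f(\alpha,\omega')\le0$ and uses only gradients.

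The analysis of FORUM, like that of BOME \cite{bome}, is first-order in its \emph{assumptions} too: it needs no Lipschitz Hessian. It gives a dimension-free rate for a Karush-Kuhn-Tucker (KKT) residual of the reformulated problem. Ye et al.\ note that Pareto stationarity is not available as a criterion for their method, and they compare FORUM with derivative-free methods only by experiment. The KKT residual does not fill this gap, because it can vanish at almost feasible points where all hyper-objectives have a common descent direction (Appendix \ref{app:synthetic}). This leaves a basic question. \emph{Under these assumptions, are gradient-based methods better than derivative-free methods at solving problem \eqref{eq:moblo}?}

We show that in the worst case the answer depends on randomization. For deterministic algorithms it is no, and a single reduction covers every class of Lipschitz hyper-objectives and every solution concept that ignores additive constants. For randomized algorithms it is yes. Table \ref{tab:main} lists the resulting bounds.

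\begin{table}[t]
\centering
\caption{Query complexity with a strongly convex LL subproblem and fixed problem constants. The third row is for fixed $\delta\le1$, $n\ge2$ and small $\eps$. The fourth row is for $n\gtrsim\eps^{-2}\log(1/\eps)$.}
\label{tab:main}
\small
\begin{tabular}{llll}
\toprule
\textbf{Method} & \textbf{Regularity} & \textbf{Criterion} & \textbf{Queries}\\
\midrule
Penalty method, $m=1$ \cite{cmz} & Lipschitz $\nabla^2f$ & $(0,\eps)$-stationary & $\widetilde{\mathcal O}(\eps^{-2})$\\
FORUM \cite{forum} & Lipschitz $\nabla f$ & KKT residual & $\mathrm{poly}(1/\eps)$\\
\midrule
Best deterministic (Theorem \ref{thm:det}a) & Lipschitz $\nabla f$ & $(\delta,\eps)$-Pareto & $(1/\eps)^{\Theta(n)}$\\
Best deterministic (Theorem \ref{thm:det}b) & Lipschitz $\nabla f$, $\nabla\Phi_i$ & $(0,\eps)$-Pareto & $\widetilde\Theta(n\eps^{-2})$\\
Randomized (Theorem \ref{thm:rand}) & Lipschitz $\nabla f$ & $(\delta,\eps)$-Pareto & $\widetilde{\mathcal O}(\delta^{-1}\eps^{-3})$\\
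\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions, all for a strongly convex LL objective with a Lipschitz gradient.
\begin{itemize}
\item Our main result simulates any deterministic MOBLO algorithm from hyper-objective values alone, with one value query per derivative query. The constants depend on neither $n$ nor the number of queries. The only loss is a factor $\mathcal O(\sqrt m)$ in the UL Lipschitz constant.
\item We deduce that deterministic Pareto stationarity has complexity exponential in $n$, although every function the algorithm can query has a Lipschitz gradient. For smooth hyper-objectives in high dimension, finite differences are optimal among deterministic methods up to logarithms.
\item We give a randomized value-function method whose query count is logarithmic in $n$ and $m$, and whose moves improve all objectives. The gap between deterministic and randomized algorithms is therefore exponential.
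\end{itemize}

\section{Related Works}

\paragraph{Multi-Objective Optimization.}
Multi-gradient descent \cite{fs,mgda} moves against the shortest convex combination of the gradients. For Lipschitz objectives, gradients are replaced by Goldstein subdifferentials \cite{goldstein,gp}. We use this notion, since the hyper-objectives considered here need not be differentiable.

\paragraph{Bi-Level Optimization.}
With a Lipschitz LL Hessian, penalty methods \cite{kwon} find small hypergradients with $\widetilde{\mathcal O}(\eps^{-2})$ deterministic first-order queries \cite{cmz}. Recent lower bounds for that class concern the condition number \cite{cjz} and gradient noise \cite{py}. Other hardness results give up strong convexity \cite{cxz}. Kornowski et al.\ \cite{kpwzs} obtain Goldstein stationarity with first-order queries under linear LL constraints. Our instances are unconstrained, noise-free and well conditioned.

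\paragraph{Multi-Objective Bi-Level Optimization.}
MOML \cite{moml}, MoCo \cite{moco} and WC-MHGD \cite{mobl} use second derivatives. The last of these has an $\mathcal O(1/K)$ rate for the squared Pareto stationarity measure, assuming Lipschitz Hessians. Without that assumption, FORUM \cite{forum} has the KKT rate $\mathcal O(K^{-1/4})$, plus a term that decays with the number of LL steps.

\paragraph{Nonsmooth and Derivative-Free Optimization.}
For one Lipschitz function, randomized methods reach Goldstein stationarity with $\widetilde{\mathcal O}(\delta^{-1}\eps^{-3})$ gradients \cite{zhang,davis,cmo}, and this rate is optimal \cite{korn}. Deterministic methods need a number of queries that grows with the dimension \cite{jordan}, in fact exponentially (Ding and Yuan \cite{dy}, who also report concurrent work of Kornowski). These are the closest earlier results, but they do not imply ours. The obvious embedding $f=\frac12(\omega-\Phi(\alpha))^2$ is not smooth unless $\Phi$ is, and it reveals $\nabla\Phi$. Moreover, a smooth $f$ exposes information about $\Phi$ that is not local. Lower bounds for value queries are studied, for example, in \cite{xy}. We prove the two that we need, but claim novelty only for their transfer to problem \eqref{eq:moblo}.

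Our construction draws on $C^{1,1}$ extension theory \cite{whitney,wells,legruyer} and on Lasry--Lions regularization \cite{ll,bernard}. Efficient black-box smoothing with dimension-free constants is impossible \cite{ks,jordan}. We avoid that obstruction because our smooth function may depend on the sequence of queries.

\section{The Simulation Algorithm}\label{sec:sim}

Section \ref{sec:setting} restates MOBLO as a problem about the hyper-objectives and fixes the oracle model. Section \ref{sec:method} describes how to answer derivative queries from values.

\subsection{Reformulation of MOBLO}\label{sec:setting}

Write $z=(\alpha,\omega)$. All norms are Euclidean.

\begin{assumption}\label{as:ul}
Each $\nabla F_i$ is $L_F$-Lipschitz in $z$ and has norm at most $M$.
\end{assumption}

\begin{assumption}\label{as:ll}
Each $f(\alpha,\cdot)$ is $c$-strongly convex, and $\nabla f$ is $L_f$-Lipschitz in $z$.
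\end{assumption}

These are the assumptions of \cite{forum}, which also bounds $|F_i|$. For complexity statements we instead start from $z=0$ and assume $\Phi_1(0)-\inf\Phi_1\le\Delta$ and $\|\omega^*(0)\|\le D$. With $\kappa=L_f/c$, the map $\omega^*$ is $\kappa$-Lipschitz. Hence each $\Phi_i$ is $G$-Lipschitz, where $G=(1+\kappa)M$. Let $\partial$ denote the Clarke subdifferential, and define the compact convex set
\[
\partial_\delta\Phi(\alpha)=\conv\bigcup_{i=1}^m\ \bigcup_{\|x-\alpha\|\le\delta}\partial\Phi_i(x).
\]
We call $\alpha$ \emph{$(\delta,\eps)$-Pareto stationary} if this set contains a vector of norm at most $\eps$. For smooth $\Phi$ and $\delta=0$, this is the usual criterion of multi-gradient descent.

We use three kinds of queries. A \emph{first-order query} at $z$ returns the values and gradients of $f,F_1,\dots,F_m$. A \emph{derivative query} also returns all higher derivatives that exist at $z$. A \emph{value query} at $\alpha$ returns only $\Phi(\alpha)$. A deterministic algorithm chooses each query and its output as arbitrary functions of the earlier answers. This includes FORUM and MOML when they are run with exact derivatives from a fixed initial point.

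Accelerated gradient descent on the LL subproblem answers a value query to accuracy $\zeta$ with $\widetilde{\mathcal O}(\sqrt\kappa)$ first-order queries, the dependence on $\zeta$ being logarithmic. Our task is the converse reduction.

\subsection{Answering Derivative Queries from Values}\label{sec:method}

Let $m=p=1$, and let $\psi$ be an unknown $1$-Lipschitz function. We build an LL objective with solution map $\varphi=a\psi+b$, where $a>0$ is a numerical constant and $b$ is an offset.

The difficulty is that $\nabla_\alpha f$ and $\nabla_\omega f$ come from one potential. If the minimizer in $\omega$ moves with $\alpha$, then $\nabla_\alpha f$ cannot always be reported as zero. Moreover, every answer must remain consistent with all values of $\psi$ that may be revealed later. The construction has three parts.

\paragraph{Online smoothing.}
Points $x_j$ and values $\psi(x_j)$ arrive one at a time. Lemma \ref{lem:online} answers each with an affine function $\ell_j$. Whatever $\psi$ turns out to be, some function with an $\mathcal O(1)$-Lipschitz gradient stays within $\mathcal O(1)$ of $\psi$ and equals $\ell_j$ near every $x_j$. The constants do not deteriorate as more points arrive.

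\paragraph{Gluing across scales.}
Let $t_k=4^{-k}$ for $k\in\mathbb Z$. Online smoothing at scale $t_k$ gives a function $\varphi_k$ within $\gamma t_k$ of $\varphi$, where $\gamma$ is a small constant. Fix a smooth even $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Put
\begin{equation}\label{eq:glue}
Q_k=\tfrac12(\omega-\varphi_k(\alpha))^2,\qquad
f_k=Q_k+\chi\Big(\frac{\omega-\varphi_k(\alpha)}{t_k}\Big)(Q_{k+1}-Q_k).
\end{equation}
We let $f=f_k$ on $O_k=\{0.6t_k<|\omega-\varphi(\alpha)|<3t_k\}$. A query in $O_k$ then sees only $\varphi_k$ and $\varphi_{k+1}$.

\paragraph{Avoiding the solution.}
We write $b=\gamma\sum_{l\ge1}e_lt_l$ with digits $e_l\in\{0,1\}$. The function $\varphi_k$ involves only the partial sum $b_k=\gamma\sum_{1\le l\le k}e_lt_l$. The digits are chosen online so that no query is exactly at an LL solution. This is what allows derivatives of all orders.

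Algorithm \ref{alg:sim} combines the three parts.

\begin{algorithm}[t]
\caption{The simulator for one objective}\label{alg:sim}
\begin{algorithmic}[1]
\REQUIRE deterministic algorithm $\mathcal A$ with $N$ queries, value oracle for $\psi$
\FOR{$j=1$ \textbf{to} $N$}
\STATE Receive $(\alpha_j,\omega_j)$ from $\mathcal A$ and query $y_j=\psi(\alpha_j)$;
\STATE Fix the next digit so that $b\ne\omega_j-ay_j$ whatever the later digits are;
\STATE Fix further digits to $0$ until, for some $k$, all digits up to index $k+1$ are fixed and every remaining $b$ satisfies $0.6t_k<|\omega_j-ay_j-b|<3t_k$;
\STATE For $l\in\{k,k+1\}$, let $\ell_{l,j}$ be the $j$-th answer of Lemma \ref{lem:online} on the data $(\alpha_i/t_l,\,y_i/t_l)_{i\le j}$;
\STATE Give $\mathcal A$ the derivatives of $f_k$ at $(\alpha_j,\omega_j)$, with $\varphi_l(\alpha)$ replaced by $at_l\ell_{l,j}(\alpha/t_l)+b_l$;
\ENDFOR
\STATE \textbf{return} the output of $\mathcal A$.
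\end{algorithmic}
\end{algorithm}

\section{Analysis}

We first state the simulation theorem and the deterministic complexity bounds. We then analyze a randomized method.

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:sim}
There are numerical constants $C_0,L_0$ with the following property. Let $n,m\ge1$, $p=m$ and $F_i(\alpha,\omega)=C_0\sqrt m\,\omega_i$. For every deterministic algorithm $\mathcal A$ that makes $N$ derivative queries, there is a deterministic algorithm $\mathcal B$ that makes $N$ value queries and satisfies the following. For every $\Phi:\R^n\to\R^m$ with $1$-Lipschitz coordinates, there is an LL objective $f$ such that:
\begin{enumerate}[label=(\alph*)]
\item Assumption \ref{as:ll} holds with $c=1/2$ and $L_f=L_0$, and $f$ is $C^\infty$ near each query of $\mathcal A$;
\item the $i$-th hyper-objective of $(F,f)$ equals $\Phi_i$ plus a constant in $[0,C_0\sqrt m]$;
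\item $\mathcal A$ on $(F,f)$ and $\mathcal B$ on $\Phi$ query the same points $\alpha$ and return the same output.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:sim}. The theorem mentions no notion of solution. It therefore transfers deterministic value-query lower bounds for stationarity, for global Pareto optimality, or for finding one common descent direction. It applies equally when $\Phi$ is known to be smooth, convex or linear.

\begin{remark}\label{rem:prox}
The coupling between $\alpha$ and $\omega$ can be made quadratic and known. With $p=n+m$ and $\omega=(\omega',\omega'')$, one may use the LL objective $\frac\Lambda2\|\omega'-\alpha\|^2+f(\omega',\omega'')$ for a numerical constant $\Lambda$. Then $\mathcal B$ queries the points $\omega'$. Thus the result also holds when $\alpha$ is merely the center of a proximal regularizer.
\end{remark}

\begin{theorem}\label{thm:det}
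Let Assumptions \ref{as:ul} and \ref{as:ll} hold and let $m\ge1$. The lower bounds below hold with $p=1$ and suitable numerical values of $c,L_f,L_F,M,\Delta,D$. The upper bounds hold for all $p$ and any fixed values of these constants.
\begin{enumerate}[label=(\alph*)]
\item Let $n\ge2$, $0<\delta\le1$ and $0<\eps\le1/8$. Suppose an algorithm uses at most $R\ge0$ random bits and $N$ derivative queries, and on every instance returns a $(\delta,\eps)$-Pareto stationary point with positive probability. Then
\[
2^R(N+1)>(4\eps)^{-(n-1)/2},
\]
even if $|F_i|\le M$ is also assumed. Conversely, a deterministic algorithm succeeds with $\widetilde{\mathcal O}\big(\delta^{-1}\eps^{-1}(1+8G/\eps)^n\big)$ first-order queries.
\item Suppose also that each $\nabla\Phi_i$ is $1$-Lipschitz. There are numerical constants $\eps_0,C>0$ such that, for $\eps\le\eps_0$ and $n\ge C\eps^{-2}\log(1/\eps)$, every deterministic algorithm needs $\Omega(n\eps^{-2})$ derivative queries to find a $(0,\eps)$-Pareto stationary point. Conversely, $\widetilde{\mathcal O}(n\eps^{-2})$ deterministic first-order queries suffice.
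\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:det}. Both upper bounds use gradients only to evaluate $\Phi$. The instances in part (a) satisfy both assumptions of \cite{forum} in full. Hence no deterministic modification of FORUM turns its dimension-free KKT rate into a Pareto stationarity rate. In part (b) the hyper-objectives are bounded below but not above.

The instance is chosen after the algorithm and its initial point. A continuous random initialization, which FORUM allows, is therefore not covered. Part (a) does show that, at a fixed accuracy, polynomially many queries require $\Omega(n)$ random bits.

\subsection{Convergence Analysis}

Random probes restore the advantage of gradients. Given reference values $r_i$, define
\begin{equation}\label{eq:H}
H(z)=\tau\log\sum_{i=1}^m\exp\big((F_i(z)-r_i)/\tau\big).
\end{equation}
Its gradient is a convex combination of the $\nabla F_i$. Algorithm \ref{alg:rand} uses the vector $\nabla_\alpha H+\nu\nabla_\alpha q$, which has the form of the FORUM direction, but evaluates it at random points. The ingredients are known: the penalty function \cite{kwon}, randomized smoothing \cite{lzj}, and the search for descent directions by online learning \cite{cmo}. For a failure probability $\beta$, set
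\begin{gather*}
\zeta=\frac{\eps\delta}{100},\quad \tau=\frac{\zeta}{\log(2m)},\quad \rho=\frac\zeta G,\quad L_H=L_F+\frac{M^2}\tau,\quad
\nu=\max\Big\{\frac{2L_H}{c},\frac{16nM^2}{c\eps\rho}\Big\},\\
J=1+\frac{\Delta}{2\zeta},\qquad S=\Big\lceil\frac{800G^2}{\eps^2}\log\frac{4J}\beta\Big\rceil,\qquad
\iota=\min\Big\{\frac\zeta M,\frac{\eps}{16(L_H+2\nu L_f)}\Big\}.
\end{gather*}
Every minimizer in $\omega$ is computed to distance $\iota$ by accelerated gradient descent. We write $\widehat\omega(x)$ for the computed minimizer of $f(x,\cdot)$, and $\widehat\Phi_i(x)=F_i(x,\widehat\omega(x))$.

\begin{algorithm}[t]
\caption{Value-function descent with random probes}\label{alg:rand}
\begin{algorithmic}[1]
\STATE Set $\alpha=0$;
\STATE Set $w_1=0$ and $r_i=\widehat\Phi_i(\alpha)$ for all $i$, and define $H$ by \eqref{eq:H};
\FOR{$s=1$ \textbf{to} $S$}
\STATE If $\widehat\Phi_i(\alpha+\frac\delta2w_s)\le r_i-4\zeta$ for all $i$, set $\alpha\leftarrow\alpha+\frac\delta2w_s$ and go to line 2;
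\STATE Draw $\vartheta$ uniformly from $[0,1]$ and $\xi$ uniformly from the ball of radius $\rho$, and set $x=\alpha+\frac\delta2\vartheta w_s+\xi$;
\STATE Compute the minimizer $\widehat\omega_\nu$ of $H(x,\cdot)+\nu f(x,\cdot)$;
\STATE Set $g_s=\nabla_\alpha H(x,\widehat\omega_\nu)+\nu\big[\nabla_\alpha f(x,\widehat\omega_\nu)-\nabla_\alpha f(x,\widehat\omega(x))\big]$;
\STATE Let $w_{s+1}$ be the projection of $w_s-g_s/(2G\sqrt S)$ onto the unit ball;
\ENDFOR
\STATE \textbf{return} $\alpha$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rand}
Let Assumptions \ref{as:ul} and \ref{as:ll} hold, with $0<\eps\le G$, $\delta>0$ and $\beta\in(0,1)$. Every move of Algorithm \ref{alg:rand} decreases all hyper-objectives. With probability at least $1-\beta$, its output is $(\delta,\eps)$-Pareto stationary. It makes
\[
\widetilde{\mathcal O}\Big(\sqrt\kappa\,\Big(1+\frac{\Delta}{\delta\eps}\Big)\frac{G^2}{\eps^2}\Big)
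\]
first-order queries. Here $\widetilde{\mathcal O}$ hides logarithms of $n$, $m$, $1/\beta$, the accuracy parameters and the problem constants.
\end{theorem}

The proof is in Appendix \ref{app:rand}. If each $\nabla\Phi_i$ is $1$-Lipschitz, the choice $\delta=\eps$ gives a $(0,2\eps)$-Pareto stationary point with $\widetilde{\mathcal O}(\eps^{-4})$ queries. So randomization also beats the bound of Theorem \ref{thm:det}(b) when $n$ is large enough.

\section{Conclusion}

We studied MOBLO with a smooth, strongly convex LL objective and no Hessian regularity. In this class a deterministic algorithm can be simulated from hyper-objective values, at the price of a factor $\mathcal O(\sqrt m)$ in the UL Lipschitz constant. Its worst-case cost for Pareto stationarity is exponential in the number of UL variables, while random probes make that dependence logarithmic. Thus a worst-case advantage over derivative-free methods requires randomization or an additional assumption on the LL subproblem, such as a Lipschitz Hessian. Whether a random initial point alone is enough for FORUM remains open.

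\appendix
\section*{Appendix}

Below, $C$ denotes a numerical constant that may change from line to line.

\section{Additional Materials}\label{app:caps}

Let $\theta(r)=r^2/2$ for $0\le r\le1$ and $\theta(r)=r-1/2$ for $r\ge1$. Let $\mathcal H$ be the convex class of $C^1$ functions $h$ on $\R^n$ with $\|\nabla h\|\le1$ and $\Lip(\nabla h)\le1$.

The \emph{cap} $(u,A)$ is the function $A-\theta(\|\cdot-u\|)$. The \emph{cup} $(v,B)$ is the function $B+\theta(\|\cdot-v\|)$. By convexity, $\theta(\|x-u\|)+\theta(\|x-v\|)$ is smallest at the midpoint of $u$ and $v$. Hence the cap lies below the cup everywhere if and only if
\begin{equation}\label{eq:pair}
A-B\le2\theta(\|u-v\|/2).
\end{equation}
In particular, $A-B\le\|u-v\|-1$ is sufficient.

A \emph{jet} at $x$ is a pair $(e,g)\in\R\times\R^n$ with $\|g\|\le1$, regarded as a value and a gradient. Its cap is $(x+g,\ e+\|g\|^2/2)$ and its cup is $(x-g,\ e-\|g\|^2/2)$. Both have value $e$ and gradient $g$ at $x$, and so does any function between them.

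Part (b) of the next lemma is a Lipschitz form of Ilmanen's lemma. The proof follows \cite{ll,bernard}. It is important here that no constant is lost.

\begin{lemma}\label{lem:sandwich}
\begin{enumerate}[label=(\alph*)]
\item Each $h\in\mathcal H$ lies between the cap and the cup of each of its jets.
\item Given nonempty families of caps and cups, with every cap below every cup, some $h\in\mathcal H$ lies above all the caps and below all the cups.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On the unit ball around $x-g$, the cup equals $y\mapsto e+\langle g,y-x\rangle+\|y-x\|^2/2$, which is at least $h$. Outside the ball it grows radially with slope $1$, and $h$ is $1$-Lipschitz. The cap is symmetric.

(b) Define
\[
w(y)=\inf_{\text{cups }(v,B)}\big[B+2\theta(\|y-v\|/2)\big],\qquad
h(x)=\sup_y\big[w(y)-\|x-y\|^2/2\big].
\]
By \eqref{eq:pair}, $w(u)\ge A$ for each cap $(u,A)$. Thus $w$ is finite and $1$-Lipschitz, and $w-\|\cdot\|^2/4$ is concave. It follows that $h$ is $1$-Lipschitz and $h+\|\cdot\|^2/2$ is convex. Moreover,
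\[
h(x)-\|x\|^2/2=\sup_y\big[w(y)-\|y\|^2/4-\|x-y/2\|^2\big]
\]
is concave, because the bracket is jointly concave in $(x,y)$. Hence $h\in\mathcal H$.

For a cap, $w(y)\ge A-\|y-u\|$ gives $h(x)\ge A-\theta(\|x-u\|)$. For a cup,
\[
w(y)\le B+\theta(\|x-v\|)+\theta(\|x-y\|)\le B+\theta(\|x-v\|)+\|x-y\|^2/2
\]
gives $h(x)\le B+\theta(\|x-v\|)$.
\end{proof}

\section{Complexity and Convergence Analysis}

\subsection{Lemmas}

\begin{lemma}[Online extension]\label{lem:online}
There are a numerical constant $C_1\ge1$ and a deterministic rule that maps $(x_i,y_i)_{i\le j}$ to an affine function $\ell_j$ on $\R^n$, with the following property. For every $N$ and every $1$-Lipschitz $\psi$ with $\psi(x_i)=y_i$ for $i\le N$, there is a $C^1$ function $h$ such that
\[
|h-\psi|\le C_1,\qquad\|\nabla h\|\le C_1,\qquad\Lip(\nabla h)\le C_1,
\]
and $h=\ell_j$ in a neighborhood of $x_j$ for each $j\le N$.
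\end{lemma}

\begin{proof}
The rule announces a jet $(e,g)$ at $x_j$ and sets $\ell_j=e+\langle g,\cdot-x_j\rangle$. Call a $1$-Lipschitz function \emph{consistent} if it agrees with the data revealed so far. The \emph{$\psi$-caps} are $(u,\psi(u)-3)$ and the \emph{$\psi$-cups} are $(v,\psi(v)+3)$, for all $u,v\in\R^n$. By \eqref{eq:pair}, every $\psi$-cap lies below every $\psi$-cup. We maintain two invariants, which hold trivially at the start.
\begin{enumerate}[label=(I\arabic*)]
\item The announced jets are jets of one function in $\mathcal H$.
\item For every consistent $\psi$, each announced cap lies below all $\psi$-cups, and each announced cup lies above all $\psi$-caps.
\end{enumerate}
By (I1) and Lemma \ref{lem:sandwich}(a), each announced cap lies below each announced cup. For a consistent $\psi$, we can therefore apply Lemma \ref{lem:sandwich}(b) to the announced caps and cups together with those of $\psi$. This gives $h_\psi\in\mathcal H$ that has all the announced jets and lies between the $\psi$-caps and the $\psi$-cups. In particular, $|h_\psi-\psi|\le3$.

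\emph{Choosing the next jet.} Let $(x,y)$ arrive. The set of consistent functions shrinks, so the old jets still satisfy (I2). The smallest and largest consistent functions are
\[
\psi_-=\max_i\,(y_i-\|\cdot-x_i\|),\qquad\psi_+=\min_i\,(y_i+\|\cdot-x_i\|),
\]
where the new pair is included. Put $h_\pm=h_{\psi_\pm}$. For every consistent $\psi$ we have two facts.
\begin{enumerate}[label=(\roman*)]
\item The cap of $h_-$ at $x$ lies below $h_-$, hence below all $\psi_-$-cups, and hence below all $\psi$-cups. Likewise, the cup of $h_+$ at $x$ lies above all $\psi$-caps.
\item If a jet $(e,g)$ at $x$ has $e\le y$, then its cap lies below all $\psi$-cups. Indeed, $\psi(v)\ge y-\|v-x\|$, so
\[
e+\|g\|^2/2-\psi(v)-3\le\|v-x\|-5/2\le\|v-(x+g)\|-1.
\]
Likewise, if $e\ge y$, then its cup lies above all $\psi$-caps.
\end{enumerate}
If $h_-(x)\ge y$, announce the jet of $h_-$ at $x$. Its cap satisfies (I2) by (i), and its cup does so by (ii). Otherwise, if $h_+(x)\le y$, announce the jet of $h_+$, which satisfies (I2) symmetrically. In the remaining case $h_-(x)<y<h_+(x)$. Announce the jet of the convex combination of $h_-$ and $h_+$ whose value at $x$ is $y$. Both halves of (I2) then follow from (ii).

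In each case the chosen function lies in $\mathcal H$ and has all the old jets, so (I1) holds. A repeated point receives the same jet as before.

\emph{Making the function affine near the points.} After $N$ rounds, take $h_\psi$ for the given $\psi$. Choose $0<r\le1$ so that the closed balls of radius $2r$ around the distinct points $x_j$ are disjoint. Summing over these points, put
\[
h=h_\psi+\sum_j\chi(\|\cdot-x_j\|/r)\,(\ell_j-h_\psi).
\]
On the $j$-th ball, $|\ell_j-h_\psi|\le2r^2$ and $\|\nabla(\ell_j-h_\psi)\|\le2r$. The cutoff has first and second derivatives bounded by $C/r$ and $C/r^2$. So the correction, its gradient and the Lipschitz constant of its gradient are all bounded by $C$.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
There are numerical constants $\gamma\in(0,1/100]$ and $L_0$ with the following property. Suppose that $\varphi$ and $C^1$ functions $\varphi_k$, $k\in\mathbb Z$, satisfy
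\[
|\varphi_k-\varphi|\le\gamma t_k,\qquad\|\nabla\varphi_k\|\le1,\qquad\Lip(\nabla\varphi_k)\le1/t_k.
\]
Let $f=f_k$ on $O_k$ as in \eqref{eq:glue}, and let $f=0$ on the graph of $\varphi$. Then $f$ is well defined and satisfies Assumption \ref{as:ll} with $c=1/2$ and $L_f=L_0$. Moreover, $\nabla f=0$ on the graph, so $\omega^*=\varphi$.
\end{lemma}

\begin{proof}
The function $\varphi$ is $1$-Lipschitz, being a uniform limit of the $\varphi_k$. Write $r=\omega-\varphi(\alpha)$ and $r_k=\omega-\varphi_k(\alpha)$. The open sets $O_k$ cover $\{r\ne0\}$, and only consecutive ones meet. On $O_k\cap O_{k+1}$ we have $0.6t_k<|r|<0.75t_k$. There $|r_k|<t_k$ and $|r_{k+1}|>2t_{k+1}$, so $f_k=Q_{k+1}=f_{k+1}$. Thus $f$ is well defined.

On $O_k$ we have $|r_k|,|r_{k+1}|\le4t_k$. The values, gradients and local gradient Lipschitz constants of $Q_k$ and $Q_{k+1}$ are therefore at most $Ct_k^2$, $Ct_k$ and $C$. For $\chi(r_k/t_k)$ the corresponding bounds are $1$, $C/t_k$ and $C/t_k^2$. By the product rule, off the graph,
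\[
|f|\le Cr^2,\qquad\|\nabla f\|\le C|r|,\qquad\nabla f\text{ is locally }C\text{-Lipschitz}.
\]
For any point $z^\circ$ of the graph, $|r(z)|\le\sqrt2\|z-z^\circ\|$. So $f$ is differentiable at $z^\circ$ with zero gradient, and $\|\nabla f(z)\|\le C\|z-z^\circ\|$. If a segment $[z,z']$ avoids the graph, the local bound gives $\|\nabla f(z)-\nabla f(z')\|\le C\|z-z'\|$. If it contains a point $z^\circ$ of the graph, the same conclusion follows by bounding both gradients.

Finally, let $E=\varphi_{k+1}-\varphi_k$, so that $|E|\le2\gamma t_k$. On $O_k$, the difference $Q_{k+1}-Q_k=-Er_k+E^2/2$ has absolute value at most $9\gamma t_k^2$. Hence
\[
\partial_\omega^2f_k=1+\chi''(r_k/t_k)\frac{Q_{k+1}-Q_k}{t_k^2}-2\chi'(r_k/t_k)\frac E{t_k}
\ge1-9\gamma\|\chi''\|_\infty-4\gamma\|\chi'\|_\infty\ge\frac12
\]
for small $\gamma$. The function $\partial_\omega f(\alpha,\cdot)$ is continuous and has derivative at least $1/2$ except at one point. This proves strong convexity.
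\end{proof}

\subsection{Proof of Theorem \ref{thm:sim}}\label{app:sim}

Let $a=\gamma/(2C_1)$ and $C_0=1/a$. Queries to the $F_i$ can be answered directly, since these functions are known.

\emph{One objective.} Let $\mathcal B$ be Algorithm \ref{alg:sim} with $\psi=\Phi$. We first check that lines 3 and 4 can be carried out. Suppose the digits up to index $K$ are fixed. The two choices of $e_{K+1}$ confine $b$ to the disjoint intervals
\[
b_K+\gamma t_{K+1}[0,\tfrac13]\qquad\text{and}\qquad b_K+\gamma t_{K+1}[1,\tfrac43].
\]
One of them excludes $\omega_j-ay_j$, which gives line 3. The positive number $|\omega_j-ay_j-b_{K+1}|$ then lies in some open interval $(0.6t_k,3t_k)$. Fixing enough further zeros gives line 4. The algorithm learns about $\psi$ only through $y_1,\dots,y_N$.

After the run, set the remaining digits to zero. For each $k\in\mathbb Z$, apply Lemma \ref{lem:online} to the $1$-Lipschitz function $x\mapsto\psi(t_kx)/t_k$ and the points $\alpha_j/t_k$. Call the resulting function $h_k$, and set
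\[
\varphi_k(\alpha)=at_kh_k(\alpha/t_k)+b_k,\qquad\varphi=a\psi+b.
\]
Then
\[
|\varphi_k-\varphi|\le aC_1t_k+\gamma t_k/3\le\gamma t_k,\qquad
\|\nabla\varphi_k\|\le aC_1\le1,\qquad\Lip(\nabla\varphi_k)\le1/t_k.
\]
Lemma \ref{lem:glue} gives an LL objective $f$ with solution map $\varphi$. Its hyper-objective is $C_0\varphi=\psi+C_0b$, where $0\le b\le1$.

By line 4, the $j$-th query lies in the set $O_k$ selected in that round. Near $\alpha_j$, the functions $\varphi_k$ and $\varphi_{k+1}$ equal the affine functions used in line 6. So $f$ is $C^\infty$ near the query, and its derivatives there are exactly the answers that were given. Since $\mathcal A$ is deterministic, its run on $(F,f)$ is the simulated run.

\emph{Several objectives.} Run one copy of the simulator for each $1$-Lipschitz function $\psi_i(x)=\Phi_i(\sqrt m\,x)/\sqrt m$. For a query $(\alpha,\omega)$, copy $i$ receives $(\alpha/\sqrt m,\omega_i)$. One value query at $\alpha$ serves all copies. If copy $i$ produces $f^{(i)}$, put
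\[
f(\alpha,\omega)=\sum_{i=1}^mf^{(i)}(\alpha/\sqrt m,\omega_i).
\]
This function is $1/2$-strongly convex in $\omega$. For an increment $(u,v)$, its first-order Taylor remainder is at most
\[
\frac{L_0}2\sum_i\big(\|u\|^2/m+v_i^2\big)=\frac{L_0}2\|(u,v)\|^2
\]
in absolute value. Hence $\nabla f$ is $L_0$-Lipschitz. The solution is $\omega_i^*(\alpha)=a\Phi_i(\alpha)/\sqrt m+b^{(i)}$, which gives (b). \qed

\paragraph{Proof of Remark \ref{rem:prox}.}
For an increment $(u,v)$ of the arguments of $f$, the inner product of the gradient increment with $(u,v)$ is at least
\[
\tfrac12\|v\|^2-2L_0\|u\|\|v\|-L_0\|u\|^2\ge\tfrac14\|v\|^2-(4L_0^2+L_0)\|u\|^2.
\]
With $\Lambda=4L_0^2+L_0+1/4$, the new objective is therefore $1/4$-strongly convex in $(\omega',\omega'')$. Since $\nabla f$ vanishes on the graph of $\omega^*$, the new minimizer is $(\alpha,\omega^*(\alpha))$. Each query to the new objective is answered by one query to $f$. Apply Theorem \ref{thm:sim} to the algorithm so induced, with $F_i=C_0\sqrt m\,\omega_i''$. \qed

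\subsection{Proof of Theorem \ref{thm:det}}\label{app:det}

For the lower bounds, take all $m$ objectives equal and use the case $m=1$ of Theorem \ref{thm:sim}. It then suffices to defeat a deterministic value-query algorithm with a $1$-Lipschitz function $\psi$.

\paragraph{Lower bound in (a).}
Run the $2^R$ branches one after another, and count each output as a query. This is a deterministic algorithm with $P=2^R(N+1)$ queries. Put $s=4\eps$, and suppose that $P\le s^{-(n-1)/2}$. Answer every value query with $0$, and let $\alpha_1,\dots,\alpha_P$ be the resulting points.

For a unit vector $u$, let $\Pi_u$ be the projection onto $u^\perp$. If $u$ is uniform and $x\ne0$ is fixed, then $\|\Pi_ux\|^2/\|x\|^2$ has the law $\mathrm{Beta}(\frac{n-1}2,\frac12)$. This law stochastically dominates $\mathrm{Beta}(\frac{n-1}2,1)$, so
\[
\Pr\big(\|\Pi_ux\|<s\|x\|\big)\le s^{n-1}.
\]
There are fewer than $P^2$ pairs of points. Hence some $u$ satisfies $\|\Pi_u(\alpha_i-\alpha_j)\|\ge s\|\alpha_i-\alpha_j\|$ for all $i,j$. The assignment $g(\Pi_u\alpha_i)=\langle u,\alpha_i\rangle$ is then $(1/s)$-Lipschitz. Extend it to $u^\perp$ with the same constant, and let $\psi$ be the truncation to $[-1,1]$ of
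\[
2\eps\big(\langle u,\alpha\rangle-g(\Pi_u\alpha)\big).
\]
This function vanishes at every $\alpha_i$, so it is consistent with the answers. Its Lipschitz constant is at most $2\eps+1/2\le3/4$. The truncation is therefore inactive on a neighborhood of the closed unit ball around each $\alpha_i$. On these balls every Clarke subgradient has inner product $2\eps$ with $u$. So no branch returns a $(\delta,\eps)$-Pareto stationary point.

The hyper-objective takes values in $[-1,1+C_0]$. Compose $C_0\omega$ with a fixed smooth, compactly supported function that is the identity on this interval. This makes the $F_i$ bounded, keeps them known, and leaves the hyper-objective unchanged.

\paragraph{Upper bound in (a).}
At the current point $\alpha$, take an $\eps\delta/(4G)$-net of the $\delta$-ball around $\alpha$ with at most $(1+8G/\eps)^n$ points. Estimate each $\Phi_i$ at $\alpha$ and on the net to accuracy $\eps\delta/16$. Move to a net point if all its estimates are lower by at least $\eps\delta/2$, and stop if there is none. Each move decreases $\Phi_1$ by at least $3\eps\delta/8$, so there are $\mathcal O(1+\Delta/(\eps\delta))$ rounds.

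Suppose $\alpha$ is not stationary, and let $d$ be the shortest vector in $\partial_\delta\Phi(\alpha)$. Then $\langle g,d/\|d\|\rangle\ge\|d\|>\eps$ for all $g$ in that set. By the mean value theorem for Lipschitz functions, the point $\alpha-\delta d/\|d\|$ decreases every $\Phi_i$ by more than $\eps\delta$. The nearest net point has estimated decreases above $5\eps\delta/8$. So the method stops only at a stationary point.

\paragraph{Lower bound in (b).}
We adapt the chain of Carmon et al.\ \cite{cdhs}. Let $\sigma$ be smooth and nondecreasing, with $\sigma=0$ on $(-\infty,1/2]$ and $\sigma=1$ on $[1,\infty)$. Let $\Upsilon(t)=2\pi+4\arctan t$, so that $0<\Upsilon<4\pi$ and $\Upsilon'\ge2$ on $[-1,1]$. For orthonormal vectors $u_1,\dots,u_T$, write $y_j=\langle u_j,x\rangle$ and $y_0=1$. Define
\[
W(y)=\sum_{j=1}^T\sigma(y_{j-1})\Upsilon(y_j),\qquad
V(x)=\varrho^2\theta(\|x\|/\varrho)-\chi(\|x\|/\varrho)W(y),\qquad\varrho=C_2\sqrt T.
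\]
We have $0\le W\le4\pi T$ and $\|\nabla W\|\le C\sqrt T$. The Hessian of $W$ is tridiagonal and has norm at most $C$. Choose the numerical constant $C_2$ so large that, for $\|x\|\ge\varrho$,
\[
\|\nabla V(x)\|\ge\varrho-C(T/\varrho+\sqrt T)\ge1.
\]
There is then a numerical constant $C_3$ with $\Lip(V)\le C_3\sqrt T$ and $\Lip(\nabla V)\le C_3$. Also, $V(0)-\inf V\le4\pi T$.

If $\|x\|<\varrho$ and $y_T<1$, let $j\ge1$ be the first index with $y_j<1$. Then
\[
\langle\nabla V(x),u_j\rangle\le y_j-\Upsilon'(y_j)\le-1.
\]
Thus $\|\nabla V(x)\|\ge1$ whenever $y_T<1$.

Consider an algorithm with fewer than $T\lfloor n/4\rfloor$ value queries. Append its output, and repeat it until there are $T$ stages of $\lfloor n/4\rfloor$ points each. In stage $j$, answer by the formula for $V$ with $y_j,\dots,y_T$ replaced by zero. After that stage, choose a unit vector $u_j$ such that:
\begin{itemize}
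\item $u_j$ is orthogonal to $u_1,\dots,u_{j-1}$ and to all points of stage $j$;
\item $|\langle u_j,x\rangle|\le1/2$ for each earlier point $x$ with $\|x\|\le2\varrho$.
\end{itemize}
If $n\ge4T$, the first condition leaves a subspace of dimension at least $n/2$. A uniform unit vector in it violates the second condition for a given $x$ with probability at most $2e^{-n/(64\varrho^2)}$. There are at most $n^2$ points, so a valid choice exists when $n\ge CT\log n$.

For a point of stage $j$ with $\|x\|\le2\varrho$, we have $y_j=0$ and $\sigma(y_l)=0$ for all $l\ge j$. Its answer therefore equals the final $V(x)$. For $\|x\|>2\varrho$, the value does not depend on the $u_l$. The output belongs to stage $T$, so it has $y_T=0$ and $\|\nabla V\|\ge1$.

Finally, rescale by $\psi(\alpha)=4C_3\eps^2\,V\big(\alpha/(2C_3\eps)\big)$, with $T=\lfloor c_0\eps^{-2}\rfloor$ and a small numerical $c_0$. Then $\psi$ and $\nabla\psi$ are $1$-Lipschitz, the initial gap and $|\psi(0)|$ are at most $1$, and $\|\nabla\psi\|\ge2\eps$ at the output. The hypothesis on $n$ implies $n\ge CT\log n$.

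\paragraph{Upper bound in (b).}
Forward differences with step $\eps/(4\sqrt n)$ and value accuracy $\eps^2/(64n)$ give vectors $g_i$ with $\|g_i-\nabla\Phi_i(\alpha)\|\le\eps/4$. This takes $n+1$ LL solves for all objectives together. Let $d$ be the shortest vector in $\conv\{g_i\}$. If $\|d\|\le3\eps/4$, then $\alpha$ is $(0,\eps)$-Pareto stationary. Otherwise $\langle\nabla\Phi_i(\alpha),d\rangle\ge\frac23\|d\|^2$ for all $i$. The step $\alpha-d/2$ then decreases every $\Phi_i$ by at least $\frac5{24}\|d\|^2$. So $\mathcal O(1+\Delta\eps^{-2})$ iterations suffice. \qed

\subsection{Proof of Theorem \ref{thm:rand}}\label{app:rand}

Call the work that starts at line 2 a \emph{stage}. Value estimates have error at most $\zeta$, so each move decreases every $\Phi_i$ by at least $2\zeta$. There are therefore at most $J$ stages.

We have $\|\nabla H\|\le M$ and $\Lip(\nabla H)\le L_H$. Since $\nu\ge2L_H/c$, the function $H(x,\cdot)+\nu f(x,\cdot)$ is strongly convex with condition number at most $3\kappa$. All queried points $x$ have norm at most $(J+1)\delta$, so $\|\omega^*(x)\|\le D+\kappa(J+1)\delta$. Each of the $\mathcal O(JS)$ minimizations thus takes $\widetilde{\mathcal O}(\sqrt\kappa)$ queries. This proves the query bound.

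\emph{Bias of the probes.} Fix a stage, and define
\[
\Psi(x)=H(x,\omega^*(x)),\qquad\Psi_\nu(x)=\min_\omega\big[H(x,\omega)+\nu q(x,\omega)\big].
\]
The minimizer $\omega_\nu$ satisfies $\|\nabla_\omega f(x,\omega_\nu)\|\le M/\nu$, so $\|\omega_\nu-\omega^*\|\le M/(c\nu)$. As $q\ge0$, this gives
\begin{equation}\label{eq:pen}
0\le\Psi-\Psi_\nu\le\frac{M^2}{c\nu}\le\frac{\eps\rho}{16n}.
\end{equation}
By Danskin's theorem, $\nabla\Psi_\nu(x)$ is the expression in line 7 with exact minimizers. Its norm is at most $M+\kappa M=G$. The choice of $\iota$ gives $\|g_s-\nabla\Psi_\nu(x)\|\le\eps/16$, and so $\|g_s\|\le2G$.

For a bounded Lipschitz function $h$, the divergence theorem gives $\|\E_\xi\nabla h(x+\xi)\|\le(n/\rho)\sup|h|$. Let $\E_s$ denote expectation given the history before the $s$-th draw, and put $\bar g_s=\E_s\nabla\Psi(x)$. By \eqref{eq:pen},
\begin{equation}\label{eq:bias}
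\|\E_sg_s-\bar g_s\|\le\eps/8.
\end{equation}
Almost everywhere, $\nabla\Psi$ is a convex combination of the $\nabla\Phi_i$. Since $\|x-\alpha\|\le\delta$, we get $\bar g_s\in\partial_\delta\Phi(\alpha)$.

\emph{A stage without a move.} We have $\Psi(\alpha)\le\zeta+\tau\log m\le2\zeta$. If the test in line 4 fails, then $\Psi(\alpha+\frac\delta2w_s)>-5\zeta$. Averaging over $\xi$ changes $\Psi$ by at most $G\rho=\zeta$. Integrating over $\vartheta$ therefore gives
\begin{equation}\label{eq:slope}
\langle\bar g_s,w_s\rangle=\frac2\delta\,\E_\xi\big[\Psi(\alpha+\tfrac\delta2w_s+\xi)-\Psi(\alpha+\xi)\big]\ge-\frac{18\zeta}\delta=-0.18\eps.
\end{equation}
Put $\eta=1/(2G\sqrt S)$. For every $w$ in the unit ball, line 8 implies
\[
\|w_{s+1}-w\|^2\le\|w_s-w\|^2-2\eta\langle g_s,w_s-w\rangle+4\eta^2G^2.
\]
Summing over $s$ and optimizing over $w$ yields
\begin{equation}\label{eq:regret}
\Big\|\sum_sg_s\Big\|\le2G\sqrt S-\sum_s\langle g_s,w_s\rangle.
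\end{equation}
Let $X_s=g_s-\E_sg_s$, and set $X_s=0$ after a move. For a martingale in a Hilbert space with $S$ increments of norm at most $B$, the probability of a deviation of at least $t$ is at most $2e^{-t^2/(2SB^2)}$ \cite[Theorem 3.5]{pinelis}. We apply this with $B=4G$. With probability at least $1-\beta/J$, both $\|\sum_sX_s\|$ and $|\sum_s\langle X_s,w_s\rangle|$ are at most $\eps S/5$.

On this event, if the stage makes no move, then \eqref{eq:bias}, \eqref{eq:slope} and \eqref{eq:regret} give
\[
\Big\|\frac1S\sum_s\bar g_s\Big\|\le\frac{2G}{\sqrt S}+0.18\eps+\frac\eps4+\frac{2\eps}5<\eps.
\]
The average lies in $\partial_\delta\Phi(\alpha)$. A union bound over the stages completes the proof. \qed

\section{Synthetic MOBLO}\label{app:synthetic}

The following example shows that the KKT criterion of \cite{forum} does not imply Pareto stationarity. Let $n=p=1$ and $m=2$, and define
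\[
F_i(\alpha,\omega)=i\arctan\omega,\qquad f(\alpha,\omega)=\tfrac12\omega^2-\gamma_0\,\alpha\omega\,\chi(\omega/\alpha),
\]
where the last term is $0$ for $\alpha=0$. That term vanishes for $|\omega|\ge2|\alpha|$. It is smooth away from the origin and homogeneous of degree two, so $\nabla f$ is Lipschitz. For small $\gamma_0\in(0,1)$, the function $f$ is $1/2$-strongly convex in $\omega$, and $\omega^*(\alpha)=\gamma_0\alpha$.

Thus $\Phi_i(\alpha)=i\arctan(\gamma_0\alpha)$. For $\delta\le1$, every element of $\partial_\delta\Phi(0)$ is at least $\gamma_0/2$. However, at $z=(0,-t)$ with $t>0$ we have $q(z)=t^2/2$ and $\nabla q(z)=(0,-t)$. Hence
\[
\nabla F_1(z)+\nu\nabla q(z)=0\qquad\text{for }\nu=\frac1{t(1+t^2)}.
\]
The KKT residual is exactly zero, and the infeasibility tends to zero with $t$. Also, $\nabla_\alpha f(0,\cdot)=0$ and $\nabla_\alpha F_i=0$. So FORUM started at $\alpha_0=0$ never changes $\alpha$, whatever its parameters are.

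\end{document}
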